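# Gradient Descent on Any Value-Based Objective Squares the Horizon of Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to seek faster value-based reinforcement learning is to design a new objective function. This paper bounds what any such design can achieve. Let $H=1/(1-\gamma)$. We consider every smooth loss that is computed from $j$ transitions and whose nondegenerate minimizer gives the value function, possibly only up to a constant. The loss may have any number of auxiliary parameters that vanish with the rewards.

On an on-policy random walk with two features, stochastic gradient descent on any such loss needs $\Omega(H^2/j)$ transitions to shrink its worst-case initial error by a constant factor. This holds for all predetermined step sizes, momentum, averaging and preconditioners. TD(0) needs $O(H)$ transitions. The bound is tight for $2\le j\le H$, so an objective can match TD only if each of its terms reads about as many transitions as a Monte Carlo return. We also prove versions for arbitrary problems, for objectives that are only 50% accurate, and for non-smooth objectives that store part of a model.

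## 1 Introduction

Temporal-difference (TD) learning with linear function approximation raises two questions: whether an algorithm converges, and how fast.

On stability, on-policy TD converges (Tsitsiklis and Van Roy 1997), but off-policy TD may diverge (Baird 1995). The TD update is in general not a gradient (Barnard 1993), although its mean is one for reversible chains (Ollivier 2018). This prompted a search for objectives on which true gradient descent can be run. Examples are:

- the mean squared Bellman error, MSBE (Baird 1995);
- the norm of the expected update, NEU, and the projected error, MSPBE (Sutton et al. 2009);
- the kernel loss (Feng, Li, and Liu 2019).

Yao (2023) and Qian and Zhang (2025) descend NEU directly, using pairs of samples.

On speed, the closest earlier results concern a single objective. Schoknecht and Merke (2003) proved that synchronous tabular TD(0) converges faster than gradient descent on MSBE. Sharifnassab and Sutton (2023) showed that MSBE is ill-conditioned. These results leave room for a better objective. Chen et al. (2024) took up that search. They ranked algorithms by the smallest eigenvalue of a key matrix and proposed two variance objectives, VBE and VPBE, which add an auxiliary scalar and ignore constant shifts.

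Arbitrary losses are studied in property elicitation. That field counts the parameters (Frongillo and Kash 2021) or observations (Casalaina-Martin et al. 2017) that a loss needs, and it has found asymptotic variance gaps between losses and estimating equations (Dimitriadis, Fissler, and Ziegel 2020). We know of no convergence-rate bound that covers all objectives for value learning.

Can some objective, not yet discovered, make gradient descent as fast as TD?

**The contributions of this paper** are the following.

1. We prove a speed limit for all value-based objectives and all first-order methods (Theorem 1).
2. We show that the best such method needs $\Theta(H^2/j)$ transitions on a problem where TD(0) needs $O(H)$ (Theorem 2).
3. We extend the limit to general problems (Theorem 3) and to approximate solutions (Theorem 4).
4. We prove an analogous signal-to-noise limit for arbitrary objectives with fewer than $m(m-1)/2$ parameters, where $m$ is the number of features (Theorem 5).

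## 2 Background

### 2.1 Markov Decision Process

Fix a target policy in a finite Markov decision process with discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The policy induces a Markov chain with rewards $r$ and value function $V$. A linear approximation has the form $V_\theta(s)=\theta^\top\phi(s)$, with $\phi(s)\in\mathbb R^m$.

For a transition $(s,s')$, write $\phi=\phi(s)$ and $\phi'=\phi(s')$. The TD error is $\delta=r+\gamma V_\theta(s')-V_\theta(s)$. Define
$$\hat{\mathbf A}=\phi(\phi-\gamma\phi')^\top,\qquad \mathbf A=\mathbb E\hat{\mathbf A},\qquad b=\mathbb E[r\phi],\qquad \mathbf C=\mathbb E[\phi\phi^\top].$$
The TD fixed point is $\mathbf A^{-1}b$.

### 2.2 On-policy and Off-policy Learning

Learning is on-policy when $s$ follows the stationary distribution of the chain, and off-policy otherwise. Our main example is on-policy.

**The ring.** Let $\gamma\ge0.9$. Let $N$ be the least even integer with $N\ge4\sqrt H$, and put $\beta=2\pi/N$. The states are $\mathbb Z_N$. The chain moves from $s$ to $s+\epsilon$, where $\epsilon=\pm1$ has probability $(1\pm t)/2$. The stationary distribution is uniform for every bias $t$. The features and rewards are
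$$\phi(s)=(\cos\beta s,\ \sin\beta s)^\top,\qquad r(s)=\eta\cos\beta s .$$

Put $a=1-\gamma\cos\beta$ and $\tau=a/(\gamma\sin\beta)$. Appendix A.2 checks that
$$1/H\le a\le 2.25/H,\qquad 2/H\le\tau^2\le3/H.\tag{1}$$

Since $\mathbb E[e^{\mathrm i\beta s'}\mid s]=(\cos\beta+\mathrm it\sin\beta)e^{\mathrm i\beta s}$, the value function is
$$V(s)=\eta\,\mathrm{Re}\,\frac{e^{\mathrm i\beta s}}{a-\mathrm i\gamma t\sin\beta}.$$
It is exactly representable by the two features. In particular,
$$V(0)=\frac{V(0)-V(N/2)}2=\eta f(t),\qquad f(t)=\frac1{a(1+t^2/\tau^2)}.\tag{2}$$

**Table 1.** Smallest eigenvalue of the key matrix on the ring at $t=0$. VMTD and VMTDC are the algorithms of Chen et al. (2024), and ETD is emphatic TD.

| TD, VMTD | TDC, VMTDC | ETD |
|---|---|---|
| $a/2$ | $a^2/2$ | $Ha/2$ |

An eigenvalue alone cannot rank objectives, because multiplying a loss by a constant multiplies its eigenvalues too. We therefore count transitions and allow every step size.

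## 3 Objective-Based Algorithms

### 3.1 Value-Based Objectives

A *batch* $Z$ of order $j$ is a list of $j$ transitions. Each start state is drawn by a fixed rule, which may depend on the earlier transitions of the batch. This covers independent transitions, double sampling from one state, and multi-step trajectories. Batches take finitely many values.

An *objective* consists of a loss $\ell(u;Z,\mathbf r)$ and a readout $\psi(u)$. Here $u\in\mathbb R^k$ collects all parameters, and $\mathbf r$ lists the rewards seen in the batch. The objective is *value-based* if the following three conditions hold.

1. Near the origin, $\ell$ is $C^2$ in $(u,\mathbf r)$ and $\psi$ is $C^1$.
2. $\nabla_u\ell(0;Z,0)=0$ for every $Z$.
3. The *key matrix* $\mathbf K=\mathbb E\hat{\mathbf K}(Z)$ is positive definite, where $\hat{\mathbf K}(Z)=\nabla_u^2\ell(0;Z,0)$.

Condition 2 says that the parameters vanish with the rewards, as values and expected TD errors do. There is no bound on $k$.

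Consider problems indexed by a parameter $t$ of the batch law and a reward scale $\eta$. By the implicit function theorem, for small $(t,\eta)$ the expected loss has a unique local minimizer $u(t,\eta)$ near $0$, and $u(t,0)=0$. The objective is *consistent* for a scalar target $\eta f(t)$ if $\psi(u(t,\eta))=\eta f(t)$ for all small $(t,\eta)$. We write $c=\nabla\psi(0)$.

On the ring the target is the single number (2), and the loss may be tailored to $\gamma$ and to the features. MSBE, NEU and MSPBE are consistent value-based objectives of order 2 there; the matrix $\mathbf C=\mathbf I/2$ is known. So is VBE, with the double-sampled loss $\frac12(\delta_1-\omega)(\delta_2-\omega)$ and $u=(\theta,\omega)$. VPBE is one of order 4.

### 3.2 First-Order Methods

In each round, a *first-order method* draws a fresh independent batch and evaluates its loss gradient at finitely many query points. Every query point, and the output $u_n$ after $n$ rounds, has the form
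$$u_0+\sum_g\mathbf M_g\,g.\tag{3}$$
The sum runs over gradients $g$ from completed rounds. The matrices $\mathbf M_g$ are deterministic, and they may depend on the round and on the true problem. This class includes stochastic gradient descent (SGD) with any step-size schedule, momentum, iterate averaging, and exact Newton preconditioning.

We measure how quickly the initial error is forgotten. Set the rewards to zero, so that the solution is $u=0$. Start at $u_0=\varepsilon\xi$, and let
$$x_n=\lim_{\varepsilon\to0}u_n/\varepsilon .$$
Then $x_n$ is the output of the same method started at $\xi$, with gradients $\hat{\mathbf K}(Z)u$. The value error is $c^\top x_n$. For quadratic losses, including all those named above, no limit is needed.

### 3.3 An Example: Bellman Error and Its Variance

On the ring,
$$\phi(s)-\gamma\phi(s+\epsilon)=a\phi-\epsilon\gamma\sin\beta\,\phi^\perp,$$
where $\phi^\perp$ is $\phi$ rotated by a right angle. Take $t=0$ and a double sample with steps $\epsilon_1,\epsilon_2$. For both MSBE and VBE, the $\theta$-block of the sample key matrix satisfies
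$$\mathbb E\hat{\mathbf K}=\tfrac12a^2\,\mathbf I,\qquad \mathbb E[\epsilon_1\epsilon_2\hat{\mathbf K}]=\tfrac12\gamma^2\sin^2\!\beta\;\mathbf I .$$

Reweighting the batches by $w=1-\tau^2\epsilon_1\epsilon_2$ therefore makes this block vanish. The weight has variance only $\tau^4\asymp H^{-2}$. A gradient method makes no mean progress under the reweighted law, and it takes about $H^2$ batches to tell the two laws apart.

The next section shows that every consistent objective admits such a weight.

## 4 Theoretical Analysis

Complete proofs are in Appendix A.

**Theorem 1 (Speed limit).** *Let the batch law be $P_t=w_tP_0$ for small real $t$, where*
$$w_t=\prod_{l=1}^j(1+th_l)$$
*and $h_1,\dots,h_j$ are independent under $P_0$, with mean $0$ and variance $1$. Let $f$ be a rational function with a pole at $t=\mathrm i\tau$, where $\tau>0$.*

*For every value-based objective that is consistent for $\eta f(t)$, there is a start $\xi$ with $c^\top\xi=1$ such that, under $P_0$, every first-order method satisfies*
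$$\mathbb E(c^\top x_n)^2\ge\cosh(j\tau^2)^{-n},\qquad \mathbb E\|x_n\|^2\ge\cosh(j\tau^2)^{-n}\|\xi\|^2$$
*for all $n$.*

*Proof sketch.* Consistency forces the key matrix to be singular at the complex parameter $t=\mathrm i\tau$. A Hessian is symmetric, so the real part of this matrix cannot be positive definite. That real part is the key matrix reweighted by $\mathrm{Re}\,w_{\mathrm i\tau}$. Taking the real part removes the terms of first order in $\tau$, so the weight has variance at most $\cosh(j\tau^2)-1$. The Cauchy–Schwarz inequality turns this into a rate bound. A theorem of Gårding shows that the slow direction can be chosen visible to the readout. ∎

**Theorem 2 (The horizon is squared).** *Consider the ring at $t=0$, and let $T$ be the number of transitions used.*

*(a) For every consistent value-based objective of order $j$, there is a start with initial value error $1$ from which every first-order method has*
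$$\mathbb E(c^\top x_n)^2\ge\exp\Big(-T\min\Big\{\frac3H,\ \frac{9j}{2H^2}\Big\}\Big),\qquad T=nj.$$

*(b) With independent transitions, zero rewards and step size $1/2$, TD(0) has*
$$\mathbb E\|\theta_T\|^2\le e^{-T/(4H)}\|\theta_0\|^2.$$

*(c) For even $j\le H$, SGD with a constant step size on a minibatch NEU loss of order $j$ has*
$$\mathbb E\|x_n\|^2\le e^{-jT/(36H^2)}\|\xi\|^2.$$

*Proof sketch.* The step directions serve as the variables $h_l$, and (2) has a pole at $\mathrm i\tau$. Parts (b) and (c) are second-moment computations. ∎

The best possible cost per constant factor of error is thus $\Theta(H^2/j)$ transitions for $2\le j\le H$. The mechanism is not special to the ring.

**Theorem 3 (General problems).** *Let $m\ge2$, and let a batch consist of $j$ independent transitions with law $p$. Assume that $\mathbf C\succ0$, that $\mathbf A$ is invertible with smallest singular values $\sigma_m\le\sigma_{m-1}$, and that $\mathrm{Cov}(\mathrm{vec}\,\hat{\mathbf A})\succeq\varsigma^2\mathbf I$ with $\varsigma>0$.*

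*Suppose that a value-based objective with a vector readout returns the TD fixed point for all small rewards and all laws near $p$ with the same support. Then the conclusion of Theorem 1 holds for some coordinate of the readout, with*
$$\tau^2\le 2\sigma_m\sigma_{m-1}/\varsigma^2 .$$

*Proof sketch.* An imaginary perturbation of spectral norm $\sqrt{\sigma_m\sigma_{m-1}}$ makes $\mathbf A$ singular. ∎

In particular, two singular values of order $\sigma$ cost $\Omega(\varsigma^4/(j\sigma^4))$ transitions.

### 4.1 On the Fixed-point Solutions

One might hope to gain speed by asking for less than the exact value function. By (2), learning values only up to a constant does not help. Accepting a large bias does not help either, unless the objective is exponentially ill-conditioned.

On the ring, define
$$\hat G(Z)=\partial_\eta\nabla_u\ell\,\big|_{u=0,\eta=0},\qquad \hat f(t)=\partial_\eta\psi(u(t,\eta))\big|_{\eta=0}.$$

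**Theorem 4 (Approximate solutions).** *Suppose that a value-based objective of order $j$ on the ring satisfies, for all $|t|\le1/2$,*
$$\mathbf K(t)\succeq\mu\mathbf I\succ0,\qquad |\hat f(t)-f(t)|\le\tfrac12f(t).$$
*Put $\kappa=\|c\|\max_Z\|\hat G(Z)\|/\mu$ and $L=\log_2(8\kappa)$. Assume that $12\max\{j,4\}L^2\le H$.*

*Then there are a bias $|t_0|\le1/2$ and a start $\xi\neq0$ for which every first-order method has*
$$\mathbb E\|x_n\|^2\ge\exp\big(-720\,jL^4\,T/H^2\big)\,\|\xi\|^2,\qquad T=nj .$$

*Proof sketch.* Suppose that the real part of the key matrix stayed well inside the positive definite cone on a complex half-disc of radius $2\tau L$. Then $\hat f$ would be bounded there. It could not approximate $f$, which has a pole at $\mathrm i\tau$. ∎

### 4.2 On Objectives That Store a Model

Condition 2 excludes parameters that describe the dynamics. We now drop all three conditions. In the off-policy setting a limit of the same order remains, stated for the signal-to-noise ratio of the loss.

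A transition is now a tuple $(p,q,\epsilon,r)$, with $p,q\in\{1,\dots,m\}$ and $\epsilon,r\in\{\pm1\}$. It has reward $r$ and features $\phi=e_p$ and $\phi'=(e_p-\epsilon e_q)/\gamma$, where $e_p$ is a coordinate vector. For small $(\mathbf A,b)$, give it probability
$$\frac{1+m^2\epsilon\,\mathbf A_{pq}+m\,r\,b_p}{4m^2}.\tag{4}$$
The TD matrix and vector of this problem are exactly $\mathbf A$ and $b$.

**Theorem 5 (Arbitrary objectives).** *Let $k<m(m-1)/2$ and $0<\sigma\le1/(2jm^2)$. Let $\ell$ be any loss of $j$ independent transitions with parameter in $\mathbb R^k$, and let $\psi$ be any readout.*

*Assume that, for every law (4) with $\mathbf A$ invertible, the expected loss has a global minimizer $u(\mathbf A,b)$ with readout $\mathbf A^{-1}b$. Assume also that $\mathbf O\mapsto u(\sigma\mathbf O,0)$ is continuous on $SO(m)$.*

*Then there are a problem $(\sigma\mathbf O,0)$, with minimizer $u^*$, and a parameter $u'$ such that $\|\psi(u')-\psi(u^*)\|=1$ and the excess loss $\Delta=\ell(u';Z)-\ell(u^*;Z)$ satisfies*
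$$0\le\mathbb E\Delta\le3j^2m^4\sigma^2\;\mathbb E|\Delta| .$$

*Proof sketch.* For topological reasons, several problems share one minimizer while a mixture of them is singular. The objective can detect this only through terms of second order in $\sigma$. ∎

Hence, for fixed $j$ and $m$, the average excess loss of the wrong answer $u'$ stays below its standard error for $\Omega(\sigma^{-4})$ batches.

A quadratic number of parameters does avoid this. Fit $(\mathbf A,b)$ by least squares, using $m(m+1)$ parameters. A fit whose solution has norm $1$ lies at Frobenius distance $d\ge\sigma/\sqrt2$ from $(\sigma\mathbf O,0)$. Its excess loss has mean $d^2$ and standard deviation at most $2\sqrt2\,d$. So $O(\sigma^{-2})$ samples suffice to expose it.

## 5 Numerical Comparison

Table 2 evaluates the bounds from the proof of Theorem 2 for $j=2$. The entries come from the formulas, not from simulation.

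**Table 2.** Transitions needed on the ring to divide the mean squared error by $e$.

| $\gamma$ | $N$ | TD(0), at most $4/a$ | Any order-2 objective, at least $\tau^{-4}$ | SGD on NEU, at most $2(5+4\tau^{-2})^2$ |
|---|---|---|---|---|
| 0.99 | 40 | $181$ | $2.3\times10^3$ | $8.0\times10^4$ |
| 0.999 | 128 | $1816$ | $2.4\times10^5$ | $7.9\times10^6$ |
| 0.9999 | 400 | $1.8\times10^4$ | $2.4\times10^7$ | $7.9\times10^8$ |

## 6 Conclusion and Future Work

The slowness of gradient descent on Bellman errors is shared by every consistent value-based objective with short batches. It follows from the symmetry of the Hessian together with correctness on slightly irreversible chains.

The rate bounds concern the worst-case start, fresh independent batches, and methods of the form (3). They do not apply to semi-gradient or two-time-scale algorithms such as TD, VMTD, TDC and VMTDC, whose updates are not unbiased gradients of a loss. A fast algorithm has to leave the class studied here, for example by using such updates, batches of length $\Omega(H)$, replayed data, or a stored model.

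Three questions remain open:

1. Does the rate bound hold for data-adaptive step sizes, and for batches taken from a single trajectory?
2. What is the right dependence on $\kappa$ in Theorem 4?
3. Does Theorem 5 have an on-policy counterpart?

## Appendix A: Relevant Proofs

### A.1 Proof of Theorem 1

The first lemma adapts the argument of Chapman and Robbins (1951) to weights that may be negative.

**Lemma 1.** *Let $w(Z)$ be a real function with $\mathbb Ew=1$ and $\mathbb E[w\hat{\mathbf K}]\xi=0$. Then every first-order method started at $\xi$ satisfies, for every vector $v$,*
$$\mathbb E(v^\top x_n)^2\ge(v^\top\xi)^2\,(\mathbb Ew^2)^{-n}.$$
*Consequently $\mathbb E\|x_n\|^2\ge\|\xi\|^2(\mathbb Ew^2)^{-n}$.*

*Proof.* Let $W_n=\prod_{i\le n}w(Z_i)$. We show by induction on $n$ that $\mathbb E[W_nx]=\xi$ for every point $x$ of the form (3) built from the first $n$ rounds.

A gradient from round $i\le n$ equals $\hat{\mathbf K}(Z_i)x'$, where $x'$ is built from the first $i-1$ rounds. By independence and $\mathbb Ew=1$,
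$$\mathbb E[W_n\hat{\mathbf K}(Z_i)x']=\mathbb E[w\hat{\mathbf K}]\;\mathbb E[W_{i-1}x']=\mathbb E[w\hat{\mathbf K}]\xi=0 .$$
This proves the claim. The Cauchy–Schwarz inequality now gives
$$(v^\top\xi)^2\le(\mathbb Ew^2)^n\,\mathbb E(v^\top x_n)^2.$$
Summing over an orthonormal basis gives the last assertion. ∎

A homogeneous real polynomial $D$ is *hyperbolic* with respect to a real vector $e$ if $D(e)\ne0$ and $\lambda\mapsto D(y-\lambda e)$ has only real roots for every real $y$. We use the following theorem of Gårding (1959): *such a $D$ is hyperbolic with respect to every point in the connected component of $\{D\ne0\}$ that contains $e$.*

**Step 1: a rational identity.** Regard weights $w$ as vectors indexed by the support of $P_0$, and let $\mathbf 1$ be the constant weight. Put
$$\mathcal K(w)=\mathbb E_0[w\hat{\mathbf K}],\qquad G(t)=\mathbb E_0[w_t\hat G],$$
where $\hat G=\partial_\eta\nabla_u\ell$ at $u=0$, $\eta=0$. Both $\mathcal K(w_t)$ and $G(t)$ are polynomials in $t$.

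Differentiate the first-order condition for $u(t,\eta)$ with respect to $\eta$ at $\eta=0$. Consistency gives
$$f(t)=-c^\top\mathcal K(w_t)^{-1}G(t)\tag{5}$$
for small real $t$. Hence (5) holds as an identity of rational functions.

**Step 2: a real zero.** Write
$$\mathcal K(w)^{-1}c=\nu(w)/D(w),$$
where the real polynomial $D$ and the entries of the polynomial vector $\nu$ have no nonconstant common factor.

The polynomial $D$ divides $\det\mathcal K(w)$. This determinant is homogeneous. It is hyperbolic with respect to $\mathbf 1$, because $\mathcal K(\mathbf 1)=\mathbf K\succ0$ and $\mathcal K(y)$ is symmetric for real $y$. So $D$ is also homogeneous and hyperbolic with respect to $\mathbf 1$.

By (5) and symmetry, $f(t)=-\nu(w_t)^\top G(t)/D(w_t)$. The pole of $f$ therefore forces $D(w_{\mathrm i\tau})=0$.

Write $w_{\mathrm i\tau}=\bar w+\mathrm i\tilde w$ with $\bar w,\tilde w$ real. By homogeneity, $D(\tilde w-\mathrm i\bar w)=0$. So $D$ is not hyperbolic with respect to $\bar w$. By Gårding's theorem, $D$ vanishes somewhere on the segment from $\mathbf 1$ to $\bar w$:
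$$D\big(\mathbf 1+\lambda_1(\bar w-\mathbf 1)\big)=0\quad\text{for some }\lambda_1\in(0,1].$$

**Step 3: the weight has small variance.** Expanding the product gives
$$\bar w=\sum_{I}(-\tau^2)^{|I|/2}\prod_{l\in I}h_l,$$
where $I$ ranges over the subsets of $\{1,\dots,j\}$ of even size. The products are orthonormal under $P_0$. Hence $\mathbb E_0\bar w=1$ and
$$\mathrm{Var}_0\,\bar w=\sum_{q\ge1}\binom j{2q}\tau^{4q}<\cosh(j\tau^2)-1.\tag{6}$$

**Step 4: a null vector visible to the readout.** The common complex zeros of $D$ and $\nu$ form an algebraic set of codimension at least two, which does not contain $\mathbf 1$. The directions $y$ for which the line $\mathbf 1+\mathbb Cy$ meets this set therefore lie in a proper algebraic subset. We can thus choose real directions $y$ outside that subset and arbitrarily close to $\bar w-\mathbf 1$.

The polynomial $\lambda\mapsto D(\mathbf 1+\lambda y)$ is nonzero at $\lambda=0$, and all its roots are real by hyperbolicity. By Hurwitz's theorem it has a root $\lambda_y$ that tends to $\lambda_1$ as $y\to\bar w-\mathbf 1$. Since $\nu(\mathbf 1+\lambda_yy)\neq0$, the function $\lambda\mapsto\mathcal K(\mathbf 1+\lambda y)^{-1}c$ has a pole at $\lambda_y$.

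Choose a real $\mathbf K$-orthonormal basis $(\xi_i)$ with $\mathcal K(y)\xi_i=\mu_i\mathbf K\xi_i$. Then
$$\mathcal K(\mathbf 1+\lambda y)^{-1}c=\sum_i\frac{c^\top\xi_i}{1+\lambda\mu_i}\,\xi_i .$$
Because of the pole, some $i$ has $1+\lambda_y\mu_i=0$ and $c^\top\xi_i\ne0$. Put
$$\xi=\frac{\xi_i}{c^\top\xi_i},\qquad w=\frac{\mathbf 1+\lambda_yy}{\mathbb E_0[\mathbf 1+\lambda_yy]} .$$
Then $c^\top\xi=1$, $\mathbb E_0w=1$ and $\mathcal K(w)\xi=0$.

As $y\to\bar w-\mathbf 1$, we have $\mathbb E_0w^2\to1+\lambda_1^2\,\mathrm{Var}_0\bar w$. By (6), we can therefore choose $y$ so that $\mathbb E_0w^2\le\cosh(j\tau^2)$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

**The estimates (1).** Since $H\ge10$ and $4\sqrt H\le N\le4\sqrt H+2$, the number $y=\beta\sqrt H$ lies in $[1.35,1.58]$. Hence
$$1/H\le a\le 1/H+\beta^2/2\le2.25/H.$$
Also $\beta\le1/2$, so $\sin\beta\ge0.958\beta$. This gives
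$$\tau\sqrt H\le\frac{1/y+y/2}{0.9\cdot0.958}<\sqrt3 .$$
Finally, $a^2-(1-\gamma^2)\sin^2\beta=(\gamma-\cos\beta)^2\ge0$. So $\tau^2\ge(1-\gamma^2)/\gamma^2\ge2/H$.

**(a)** At $t=0$, the step directions $\epsilon_1,\dots,\epsilon_j$ of a batch are independent uniform signs, whatever rule selects the start states. The likelihood ratio of bias $t$ is $\prod_l(1+t\epsilon_l)$. By (2), the target has a pole at $\mathrm i\tau$. Apply Theorem 1, then use (1) and the inequality $\log\cosh x\le\min\{x,x^2/2\}$.

**(b)** Let $z=\phi-\gamma\phi'$. Its squared norm is the constant
$$\zeta^2=1-2\gamma\cos\beta+\gamma^2=a^2(1+\tau^{-2}),$$
and $\zeta^2\le2a$. By rotational symmetry, $\mathbf A=\frac a2\mathbf I$ and $\mathbb E[zz^\top]=\frac{\zeta^2}2\mathbf I$. Therefore
$$\mathbb E\big\|\theta-\tfrac12\phi z^\top\theta\big\|^2=\Big(1-\frac a2+\frac{\zeta^2}8\Big)\|\theta\|^2\le\Big(1-\frac a4\Big)\|\theta\|^2 .$$
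Iterate this bound and use $a\ge1/H$.

**(c)** Split $j=2q$ independent transitions into two halves. Let $(\bar{\mathbf A}_1,\bar b_1)$ and $(\bar{\mathbf A}_2,\bar b_2)$ be the averages of $(\hat{\mathbf A},r\phi)$ over the halves. The loss
$$\ell=\tfrac12(\bar b_1-\bar{\mathbf A}_1\theta)^\top(\bar b_2-\bar{\mathbf A}_2\theta),$$
with readout $V_\theta(0)$, is value-based and consistent. It has
$$\hat{\mathbf K}=\tfrac12(\bar{\mathbf A}_1^\top\bar{\mathbf A}_2+\bar{\mathbf A}_2^\top\bar{\mathbf A}_1),\qquad \mathbf K=\tfrac{a^2}4\mathbf I .$$

Put $B=a^2/4+\zeta^2/q$. Since $\|\hat{\mathbf A}\|=\zeta$, both $\mathbb E\|\bar{\mathbf A}_ix\|^2$ and $\mathbb E\|\bar{\mathbf A}_i^\top x\|^2$ are at most $B\|x\|^2$. Independence of the halves then gives $\mathbb E\|\hat{\mathbf K}x\|^2\le B^2\|x\|^2$.

With step size $a^2/(4B^2)$, each round multiplies the mean squared error by at most
$$1-\frac{a^4}{16B^2}=1-\Big(1+\frac{8(1+\tau^{-2})}j\Big)^{-2}\le1-\frac{j^2}{36H^2}.$$
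The last step uses $8(1+\tau^{-2})\le5H$ and $j\le H$. ∎

### A.3 Proof of Theorem 3

Let $\mathbf A=\sum_i\sigma_ip_iq_i^\top$ be a singular value decomposition, and put
$$\mathbf X=\sqrt{\sigma_m\sigma_{m-1}}\,\big(p_mq_{m-1}^\top-p_{m-1}q_m^\top\big).$$
In the singular bases, the last $2\times2$ block of $\mathbf A+\mathrm i\mathbf X$ has determinant zero. So this matrix is singular.

Let $\Sigma=\mathrm{Cov}(\mathrm{vec}\,\hat{\mathbf A})$, and define
$$g=(\mathrm{vec}\,\mathbf X)^\top\Sigma^{-1}\mathrm{vec}(\hat{\mathbf A}-\mathbf A).$$
Then $\mathbb Eg=0$ and $\mathbb E[g\hat{\mathbf A}]=\mathbf X$. Moreover,
$$\tau^2:=\mathbb Eg^2\le\|\mathbf X\|_F^2/\varsigma^2=2\sigma_m\sigma_{m-1}/\varsigma^2 .$$

Put $h=g/\tau$. Under the law $(1+th)p$, the TD matrix is $\mathbf A(t)=\mathbf A+t\mathbf X/\tau$, and $\mathbf C(t)=\mathbf C+t\,\mathbb E[h\phi\phi^\top]$. For rewards $\eta\phi^\top v$, the fixed point is $\eta\mathbf A(t)^{-1}\mathbf C(t)v$.

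The matrix $\mathbf C(\mathrm i\tau)$ has positive definite real part and symmetric imaginary part, so it is invertible. The matrix $\mathbf A(\mathrm i\tau)$ is singular. Hence some entry of $\mathbf A(t)^{-1}\mathbf C(t)$ has a pole at $\mathrm i\tau$. Apply Theorem 1 to that entry. ∎

### A.4 Proof of Theorem 4

As in (5), we have $\hat f(t)=-c^\top\mathbf K(t)^{-1}G(t)$, where $\mathbf K(t)=\mathcal K(w_t)$. In particular, $\kappa\ge\hat f(0)\ge1/(2a)>1$.

Put $\rho=2\tau L$. By (1) and the hypothesis,
$$\tau<\rho\le\min\{1/2,\ j^{-1/2}\}.$$

Let $t=t_0+\mathrm is$ lie in the closed upper half-disc of radius $\rho$. Then $w_t=w_{t_0}v$, where
$$v=\prod_{l=1}^j\Big(1+\frac{\mathrm is\,\epsilon_l}{1+t_0\epsilon_l}\Big).$$
Under $P_{t_0}$, the variables $\epsilon_l/(1+t_0\epsilon_l)$ are independent, with mean $0$ and variance $1/(1-t_0^2)\le4/3$. Two bounds follow, the second by the expansion used for (6):
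$$\mathbb E_0|w_t|=\mathbb E_{t_0}|v|\le(1+\tfrac43s^2)^{j/2}<2,\qquad \mathrm{Var}_{t_0}(\mathrm{Re}\,v)\le\cosh(\tfrac43j\rho^2)-1.\tag{7}$$

**Claim.** At some point of the half-disc, $\mathrm{Re}\,\mathbf K(t)\not\succeq\frac12\mathbf K(t_0)$.

Suppose not. Since $\mathrm{Im}\,\mathbf K(t)$ is symmetric, every complex vector $x$ satisfies $\mathrm{Re}(x^*\mathbf K(t)x)\ge\mu\|x\|^2/2$. So $\|\mathbf K(t)^{-1}\|\le2/\mu$. By (7), $\hat f$ is then holomorphic and bounded by $4\kappa$ on the half-disc.

Consider
$$F(t)=1-a(1+t^2/\tau^2)\hat f(t).$$
By (1), $|a(1+t^2/\tau^2)|\le3/4$, so $|F|\le4\kappa$ on the half-disc. By hypothesis, $|F|\le1/2$ on the diameter. Also $F(\mathrm i\tau)=1$.

The harmonic measure of the circular arc, seen from $\mathrm i\tau$, is
$$\chi=\frac4\pi\arctan\frac\tau\rho\le\frac2{\pi L}.$$
Subharmonicity of $\log|F|$ gives
$$0\le-(1-\chi)+\chi\log_2(4\kappa)=\chi L-1<0 .$$
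This contradiction proves the claim.

At the point given by the claim, the matrix
$$2\,\mathrm{Re}\,\mathbf K(t)-\mathbf K(t_0)=\mathbb E_{t_0}\big[(2\,\mathrm{Re}\,v-1)\hat{\mathbf K}\big]$$
is not positive semidefinite, whereas $\mathbf K(t_0)\succ0$. So for some $\lambda\in(0,1)$, the weight $w=1+2\lambda(\mathrm{Re}\,v-1)$ makes $\mathbb E_{t_0}[w\hat{\mathbf K}]$ singular.

This weight has mean $1$. Since $\cosh x-1\le0.58x^2$ for $0\le x\le4/3$, the bound (7) gives
$$\mathbb E_{t_0}w^2\le1+5j^2\rho^4 .$$
Apply Lemma 1 to a null vector, and use $\rho^4\le144L^4/H^2$. ∎

### A.5 Proof of Theorem 5

The following lemma uses a standard argument from dimension theory.

**Lemma 2.** *Let $g:SO(m)\to\mathbb R^k$ be continuous, with $k<m(m-1)/2$. Then the convex hull of some fiber of $g$ contains a singular matrix.*

*Proof.* Suppose not. Then the hull of each nonempty fiber is a compact convex set of matrices with positive determinant. It therefore has an open convex neighborhood with the same property. By compactness, there is $\varepsilon>0$ such that, for every $\mathbf O$, the set
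$$\{\mathbf O':\|g(\mathbf O')-g(\mathbf O)\|<\varepsilon\}$$
lies in one of these neighborhoods.

Take a locally finite triangulation of $\mathbb R^k$ with mesh below $\varepsilon/2$, and let $\chi_v$ be its barycentric coordinates. For each of the finitely many vertices $v$ with $\chi_v\circ g\not\equiv0$, pick $\mathbf O_v$ with $\chi_v(g(\mathbf O_v))>0$. Put
$$F(\mathbf O)=\sum_v\chi_v(g(\mathbf O))\,\mathbf O_v .$$

The matrix $\mathbf O$ and all the $\mathbf O_v$ that contribute to this sum lie in one convex neighborhood. So the segment from $\mathbf O$ to $F(\mathbf O)$ consists of matrices with positive determinant.

Let $\pi$ be the smooth map that sends such a matrix to its orthogonal polar factor. Then $\pi\circ F$ is homotopic to the identity of the closed connected orientable manifold $SO(m)$. Hence it is surjective.

However, the image of $F$ lies in finitely many simplices of dimension at most $k<\dim SO(m)$. So the image of $\pi\circ F$ has measure zero, a contradiction. ∎

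Apply Lemma 2 to $g(\mathbf O)=u(\sigma\mathbf O,0)$. We obtain finitely many problems $(\sigma\mathbf O_i,0)$ with a common minimizer $u^*$, and convex weights $\lambda_i$ such that
$$\bar{\mathbf A}=\sigma\sum_i\lambda_i\mathbf O_i$$
has a unit null vector $x$. Note that $\psi(u^*)=0$.

Let $P_0$ be the batch law for $(\mathbf A,b)=(0,0)$, and put $\vartheta=jm^2\sigma\le1/2$. The batch law of problem $i$ has a density
$$W_i=\prod_{l=1}^j(1+g_{i,l})$$
with respect to $P_0$, where $|g_{i,l}|\le m^2\sigma$. Hence $W_i\ge1/2$, and
$$\Big|W_i-1-\sum_lg_{i,l}\Big|\le e^\vartheta-1-\vartheta\le0.6\,\vartheta^2 .$$

The same estimate holds for the density $\bar W$ of the problem $(\bar{\mathbf A},0)$. The linear terms of $\bar W$ are the $\lambda$-averages of those of the $W_i$. Therefore
$$\Big|\sum_i\lambda_iW_i-\bar W\Big|\le1.2\,\vartheta^2.$$

For small $\varepsilon>0$, the problem $(\bar{\mathbf A}+\varepsilon\mathbf I,\ \varepsilon x)$ has an invertible matrix and fixed point $x$. Its density $W'$ satisfies
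$$\Big|\sum_i\lambda_iW_i-W'\Big|\le1.5\,\vartheta^2.$$
Let $u'$ be its minimizer, so that $\psi(u')=x$. Optimality of $u'$ gives $\mathbb E_0[W'\Delta]\le0$. Hence
$$\sum_i\lambda_i\,\mathbb E_i\Delta\le1.5\,\vartheta^2\,\mathbb E_0|\Delta| .$$

So some $i$ has
$$\mathbb E_i\Delta\le1.5\,\vartheta^2\,\mathbb E_0|\Delta|\le3\vartheta^2\,\mathbb E_i|\Delta|,$$
where the last step uses $W_i\ge1/2$. Optimality of $u^*$ gives $\mathbb E_i\Delta\ge0$. ∎
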